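# A SHORT CONVERGENCE PROOF FOR THE GAUSS-NEWTON ALGORITHM FOR SYMMETRIC LOW-RANK PRODUCT APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wen and Zhang introduced a Gauss-Newton method for minimizing $\frac12\|XX^{\mathrm T}-A\|_{\mathrm F}^2$ over $X\in\mathbb R^{n\times k}$. Their main theorem concerns a positive definite $A$, a full-rank starting point, and a version of the method safeguarded by a step size rule and a rank correction. It says that the gradients tend to zero, that all limit points have full rank, and that both safeguards eventually become inactive. We give a short, self-contained proof of this theorem from one matrix identity. The proof shows in addition that no correction occurs after the first iteration. The same identity yields the other two convergence theorems of Liu, Wen and Zhang, one of them in a stronger form: for positive definite $A$, the unit-step method without safeguards drives the gradient to zero from every full-rank starting point.

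**Key words.** Gauss-Newton methods, low-rank approximation, eigenvalue decomposition, global convergence

**AMS subject classification.** 15A18, 65F15, 65K05

## 1. Introduction

A dominant eigenspace of a positive definite matrix can be found by fitting a low-rank product to the matrix in the least squares sense. Liu, Wen and Zhang [4] found that the Gauss-Newton (GN) direction for this problem has a simple closed form. The resulting block algorithm needs no orthogonalization of its iterates and is easy to warm-start.

The analysis of this algorithm faces two difficulties. First, the GN direction is defined only at matrices of full rank. The estimate in [4] allows the smallest singular value to shrink by a factor $3/4$ per step. A correction step is therefore added, and a separate argument shows that each correction lowers the objective by a fixed amount. Second, the prescribed step size must give a sufficient decrease, which [4] proves by a long term-by-term estimate of a quartic expansion.

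Later work has treated variants of the method. Tran-Dinh and Zhang [5] extend it to more general low-rank problems, with rank and descent estimates of the same type. They obtain vanishing gradients by assuming bounded iterates and a uniform lower bound on their singular values. Zhou, Liu and Xu [6] analyze a stochastic version in the limit of small step sizes, by means of differential equations. Jedra and Shah [3] study a different iteration, a scaled gradient method for one eigenvector, and relate it to Heron's rule for square roots. For the algorithm of [4] itself, we know of no earlier proof of global convergence besides the original one.

**1.1. The SLRP Model.** Throughout, $1\le k<n$, and $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$. The symmetric low-rank product (SLRP) model is

$$\min_{X\in\mathbb R^{n\times k}}\ f(X):=\tfrac12\|R(X)\|_{\mathrm F}^2,\qquad R(X):=XX^{\mathrm T}-A. \tag{1}$$

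Its optimal value is denoted by $f^*$.

**1.2. Contributions.** We reprove the global convergence theorem [4, Theorem 4.1] for the same algorithm, with no additional hypothesis. Each of the two difficulties takes a few lines.

- A GN step of any size $\alpha\in(0,1]$, from $X$ to $X_+$, satisfies
$$\sigma_{\min}^2(X_+)\ge(1-\alpha)\sigma_{\min}^2(X)+\alpha\lambda_n.$$
The iterates therefore stay away from rank deficiency, and the effect of a correction on $f$ never has to be estimated.
- Sufficient decrease follows from the triangle inequality, once two immediate bounds on the GN direction are multiplied together.

We then prove that the unit-step method drives the gradient to zero from every full-rank starting point. In [4, Theorem 4.2] this is shown only on a region of unspecified size around the solution set. When $\lambda_k>\lambda_{k+1}$, we also give an explicit region from which $f$ tends to $f^*$, and we recover the Q-linear rate of [4, Theorem 4.3]. No result of [4] is assumed.

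**1.3. Organization and notation.** Section 2 splits the residual into two orthogonal parts. Section 3 recalls the algorithms and proves the basic identity. Section 4 contains the convergence theorems, and Section 5 concludes.

We write $\langle M_1,M_2\rangle=\mathrm{tr}(M_1^{\mathrm T}M_2)$, and use $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The semidefinite order is $\preceq$. For $X\in\mathbb R^{n\times k}$, the largest and the $k$-th largest singular values are $\sigma_{\max}(X)$ and $\sigma_{\min}(X)$. We often omit the argument $X$. A subscript $+$ or a superscript $i$ then indicates evaluation at $X_+$ or $X^i$.

## 2. Properties of the SLRP Model

For $X$ of rank $k$, define

$$Y=X(X^{\mathrm T}X)^{-1},\qquad P=YX^{\mathrm T},\qquad Q=I-P,\qquad N=QAQ .$$

Thus $P$ is the orthogonal projector onto the range of $X$, and

$$X^{\mathrm T}Y=I,\qquad \|Y\|_2=1/\sigma_{\min}(X),\qquad N\succeq0,\qquad NX=0.$$

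Since $QRQ=-N$, we can write $R=E-N$, where

$$E:=R-QRQ=RP+PR-PRP. \tag{2}$$

From $QEQ=0$ we get $\langle E,N\rangle=0$. Hence

$$2f(X)=\|E\|_{\mathrm F}^2+\|N\|_{\mathrm F}^2,\qquad \nabla f(X)=2RX=2EX. \tag{3}$$

The following standard description of the minimizers (cf. [4, Section 2]) is not needed for the main theorem. It enters only the statements that involve $f^*$.

**Proposition 2.1.** *At a stationary point $X$ of rank $k$, the $k$ eigenvalues of $X^{\mathrm T}X$ and the $n-k$ nonzero eigenvalues of $N$ together form the spectrum of $A$, with multiplicities. The global minimizers of (1) are exactly the rank-$k$ stationary points at which the nonzero eigenvalues of $N$ are $\lambda_{k+1},\dots,\lambda_n$. In particular, every global minimizer has $\|N\|_2=\lambda_{k+1}$ and $\sigma_{\min}^2(X)=\lambda_k$.*

*Proof.* If $RX=0$, then $RP=0$, so $E=0$ by (2). Thus $A=XX^{\mathrm T}+N$. The two summands have orthogonal ranges, which proves the first claim.

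By the Eckart-Young theorem [1], the minimum of $\|Z-A\|_{\mathrm F}^2$ over matrices of rank at most $r$ is $\sum_{j>r}\lambda_j^2$, and it is attained by truncating an eigenvalue decomposition of $A$. Therefore $2f^*=\sum_{j>k}\lambda_j^2$, and every minimizer has rank $k$ because $\lambda_k>0$. At a rank-$k$ stationary point, $2f(X)=\|N\|_{\mathrm F}^2$ is the sum of the squares of $n-k$ eigenvalues of $A$. This sum equals $2f^*$ exactly when they are the $n-k$ smallest. □

## 3. The Gauss-Newton Method for the SLRP Model

At a matrix $X$ of rank $k$, the GN direction of [4] is

$$S=\left(I-\tfrac12P\right)(AY-X)=-\left(I-\tfrac12P\right)RY. \tag{4}$$

Since $\|I-\frac12P\|_2\le1$ and $RY=EY=\frac12\nabla f(X)(X^{\mathrm T}X)^{-1}$, it satisfies

$$\|S\|_{\mathrm F}\le\frac{\|E\|_{\mathrm F}}{\sigma_{\min}(X)},\qquad \|S\|_{\mathrm F}\le\frac{\|\nabla f(X)\|_{\mathrm F}}{2\sigma_{\min}^2(X)}. \tag{5}$$

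Our analysis rests on the next identity, which appears in operator form in [4, Subsection 4.2].

**Proposition 3.1.** *If $X$ has rank $k$ and $X_+=X+\alpha S$, then*

$$X_+X_+^{\mathrm T}-A=(1-\alpha)E+\alpha^2SS^{\mathrm T}-N. \tag{6}$$

*Proof.* By (4), $SX^{\mathrm T}=-RP+\frac12PRP$. Adding the transpose and using (2) gives

$$SX^{\mathrm T}+XS^{\mathrm T}=-E. \tag{7}$$

Hence $X_+X_+^{\mathrm T}-A=R-\alpha E+\alpha^2SS^{\mathrm T}$, and $R=E-N$. □

We now recall the two safeguards of [4]. The first is the step size

$$\alpha(X)=\min\left\{1,\ \sigma_{\min}^3(X)/\|\nabla f(X)\|_{\mathrm F}\right\}, \tag{8}$$

read as $1$ when $\nabla f(X)=0$. The second depends on a threshold $\delta$, of which we require only

$$0<\delta\le\sqrt{\lambda_n/k}. \tag{9}$$

This covers all thresholds allowed in [4, (29)]. Suppose $\sigma_{\min}(X)<\delta$. Let $p$ be the number of eigenvalues of $X^{\mathrm T}X$ not exceeding $\delta^2$, and let the columns of $V_p\in\mathbb R^{k\times p}$ be corresponding orthonormal eigenvectors. The corrected matrix is

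$$X_c=X+\sqrt{\lambda_n/p}\;UV_p^{\mathrm T},\qquad\text{where } U\in\mathbb R^{n\times p},\quad U^{\mathrm T}U=I,\quad X^{\mathrm T}U=0. \tag{10}$$

As in [4], carrying out a correction presupposes that such a $U$ exists. We return to this point in Subsection 4.6.

> **Algorithm 1: The safeguarded GN method of [4].**
> Choose $X^0$ of rank $k$ and $\delta$ satisfying (9). For $i=0,1,2,\dots$:
> 1. If $\sigma_{\min}(X^i)<\delta$, overwrite $X^i$ by its correction (10).
> 2. Put $\alpha^i=\alpha(X^i)$ and $X^{i+1}=X^i+\alpha^iS(X^i)$.

> **Algorithm 2: The unit-step GN method of [4].**
> Choose $X^0$ of rank $k$. For $i=0,1,2,\dots$, put $X^{i+1}=X^i+S(X^i)$.

## 4. Convergence Analysis

We state the three theorems first, numbered as their counterparts in [4]. The first is the main theorem.

**Theorem 4.1.** *Suppose $A\succ0$. For every sequence $\{X^i\}$ produced by Algorithm 1, $\nabla f(X^i)\to0$, all limit points have rank $k$, and $\alpha^i=1$ for all large $i$. No correction takes place at any iteration $i\ge1$.*

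The second theorem shows that the region $\Omega$ in [4, Theorem 4.2] can be taken to consist of all matrices of rank $k$.

**Theorem 4.2.** *Suppose $A\succ0$. For every $X^0$ of rank $k$, the iterates of Algorithm 2 are well defined and bounded, $\sigma_{\min}^2(X^i)\ge\lambda_n$ for $i\ge1$, and $\nabla f(X^i)\to0$. If $\lambda_k>\lambda_{k+1}$, then the open set*

$$\Omega_*=\{X:\ \mathrm{rank}(X)=k,\ \|N(X)\|_2<\lambda_k\}$$

*strictly contains the set of global minimizers, and $f(X^i)\to f^*$ whenever $X^0\in\Omega_*$.*

**Theorem 4.3.** *Suppose $A\succ0$ and $\lambda_k>\lambda_{k+1}$. If a sequence produced by either algorithm satisfies $f(X^i)\to f^*$, then there are numbers $\rho_i\to\lambda_{k+1}/\lambda_k$ such that*

$$\|\nabla f(X^{i+1})\|_{\mathrm F}\le\rho_i\|\nabla f(X^i)\|_{\mathrm F}\qquad\text{for all large } i.$$

Subsections 4.1 to 4.3 prove Theorem 4.1. The other two theorems are proved in Subsections 4.4 and 4.5.

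### 4.1. Full Rank and the Correction Step

**Lemma 4.4.** *If $X$ has rank $k$, $\alpha\in(0,1]$ and $X_+=X+\alpha S$, then*

$$\sigma_{\min}^2(X_+)\ge(1-\alpha)\sigma_{\min}^2(X)+\alpha\lambda_n.$$

*Proof.* Substituting $E=XX^{\mathrm T}-A+N$ into (6) gives

$$X_+X_+^{\mathrm T}=(1-\alpha)XX^{\mathrm T}+\alpha(A-N)+\alpha^2SS^{\mathrm T}.$$

A unit vector $v$ in the range of $X$ has $Nv=0$ and $\|X^{\mathrm T}v\|_2\ge\sigma_{\min}(X)$. Hence

$$v^{\mathrm T}X_+X_+^{\mathrm T}v\ge(1-\alpha)\sigma_{\min}^2(X)+\alpha\lambda_n.$$

This holds on a subspace of dimension $k$. By the Courant-Fischer principle [2], the right-hand side is a lower bound for the $k$-th largest eigenvalue of $X_+X_+^{\mathrm T}$, which is $\sigma_{\min}^2(X_+)$. □

**Corollary 4.5.** *Algorithm 1 makes no correction for $i\ge1$. With $X^0$ denoting the starting point after its possible correction, $\sigma_{\min}(X^i)\ge\delta$ for all $i\ge0$.*

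*Proof.* By (9) and (10), a corrected matrix satisfies

$$X_c^{\mathrm T}X_c=X^{\mathrm T}X+(\lambda_n/p)V_pV_p^{\mathrm T}\succeq\delta^2I.$$

Thus $\sigma_{\min}(X^0)\ge\delta$. Since $\lambda_n\ge\delta^2$, Lemma 4.4 shows that every GN step preserves this bound. □

### 4.2. Sufficient Decrease in Residual

**Lemma 4.6.** *If $X$ has rank $k$, $\alpha$ is given by (8) and $X_+=X+\alpha S$, then*

$$f(X_+)\le f(X)-\tfrac38\alpha\|E\|_{\mathrm F}^2. \tag{11}$$

*Proof.* Multiply the two bounds in (5) and use $\alpha\|\nabla f(X)\|_{\mathrm F}\le\sigma_{\min}^3(X)$. This gives

$$\alpha\|S\|_{\mathrm F}^2\le\tfrac12\|E\|_{\mathrm F}.$$

By the triangle inequality, $D:=(1-\alpha)E+\alpha^2SS^{\mathrm T}$ therefore satisfies $\|D\|_{\mathrm F}\le(1-\frac\alpha2)\|E\|_{\mathrm F}$. Also $\langle D,N\rangle=\alpha^2\,\mathrm{tr}(S^{\mathrm T}NS)\ge0$. By (6) and (3),

$$2f(X_+)=\|D-N\|_{\mathrm F}^2\le\left(1-\tfrac\alpha2\right)^2\|E\|_{\mathrm F}^2+\|N\|_{\mathrm F}^2\le2f(X)-\tfrac34\alpha\|E\|_{\mathrm F}^2,$$

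where the last step uses $\alpha^2\le\alpha$. □

### 4.3. Convergence of Algorithm 1

*Proof of Theorem 4.1.* By Corollary 4.5, there is no correction for $i\ge1$, and $\sigma_{\min}(X^i)\ge\delta$ throughout. In particular, all limit points have rank $k$.

By (11), $f(X^i)\le f(X^0)$, so the iterates are bounded. Hence $\|\nabla f(X^i)\|_{\mathrm F}\le M$ for some $M>0$, and $\alpha^i\ge\min\{1,\delta^3/M\}$. Summing (11) over $i$ now shows that $E^i\to0$, and so $\nabla f(X^i)=2E^iX^i\to0$. For all large $i$ we thus have $\|\nabla f(X^i)\|_{\mathrm F}\le\delta^3$, and then (8) gives $\alpha^i=1$. □

### 4.4. Convergence of Algorithm 2

For a unit step $X_+=X+S$, identity (6) reads

$$R_+=X_+X_+^{\mathrm T}-A=SS^{\mathrm T}-N. \tag{12}$$

Such a step can increase $f$, so we follow $\mathrm{tr}\,N=\mathrm{tr}\,A-\mathrm{tr}(PA)$ instead. Zhou, Liu and Xu showed that $\mathrm{tr}(PA)$ is nondecreasing along the continuous-time GN flow [6, proof of Theorem 3.2]. Identity (12) shows that it is also nondecreasing under a full step.

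*Proof of Theorem 4.2.* By Lemma 4.4, the iterates are well defined and $\sigma_{\min}^2(X^i)\ge\lambda_n$ for $i\ge1$. Write $X=X^i$ and $X_+=X^{i+1}$, so that $\|Y_+\|_2\le\lambda_n^{-1/2}$. All limits below are taken as $i\to\infty$.

Multiplying (12) on both sides by $Q_+$ gives

$$N_+=Q_+NQ_+-Q_+SS^{\mathrm T}Q_+. \tag{13}$$

Taking traces, we obtain

$$\mathrm{tr}\,N-\mathrm{tr}\,N_+=\mathrm{tr}(P_+NP_+)+\|Q_+S\|_{\mathrm F}^2.$$

Both terms on the right are nonnegative, and $\mathrm{tr}\,N^i\ge0$, so both tend to zero. Since $N^2\preceq\lambda_1N$, we have $\|NP_+\|_{\mathrm F}^2\le\lambda_1\mathrm{tr}(P_+NP_+)$. As $Y_+=P_+Y_+$ is bounded, it follows that

$$NY_+\to0,\qquad Q_+S\to0. \tag{14}$$

Next, (12) gives $SS^{\mathrm T}\preceq X_+X_+^{\mathrm T}+N$. Multiplying by $Y_+^{\mathrm T}$ on the left and $Y_+$ on the right yields

$$\|S^{\mathrm T}Y_+\|_2^2\le1+\|Y_+^{\mathrm T}NY_+\|_2.$$

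Thus $\|S^{\mathrm T}Y_+\|_2\le\frac32$ for large $i$. By (4) and (12),

$$S_+=\tfrac12(I+Q_+)(N-SS^{\mathrm T})Y_+.$$

Together with (14), this shows that for large $i$,

$$\|S_+\|_{\mathrm F}\le\|NY_+\|_{\mathrm F}+\tfrac34\left(\|S\|_{\mathrm F}+\|Q_+S\|_{\mathrm F}\right)=\tfrac34\|S\|_{\mathrm F}+o(1).$$

Hence $S^i\to0$. The trace of (12) gives $\|X_+\|_{\mathrm F}^2\le\mathrm{tr}\,A+\|S\|_{\mathrm F}^2$, so the iterates are bounded. Now (7) gives $E^i\to0$, and (3) gives $\nabla f(X^i)\to0$.

Finally, let $\lambda_k>\lambda_{k+1}$. By Proposition 2.1, $\Omega_*$ contains every minimizer $X^*$. It also contains $2X^*$, which is not a minimizer. Suppose $X^0\in\Omega_*$. By (13), $0\preceq N_+\preceq Q_+NQ_+$, so $\|N^i\|_2$ is nonincreasing. Every limit point is therefore a rank-$k$ stationary point with $\|N\|_2<\lambda_k$. By Proposition 2.1, the nonzero eigenvalues of $N$ there must be $\lambda_{k+1},\dots,\lambda_n$, and the point is a minimizer. Since the iterates are bounded, $f(X^i)\to f^*$. □

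### 4.5. Rate of Convergence

The argument here is essentially that of [4], written with an explicit remainder.

*Proof of Theorem 4.3.* By the preceding proofs, in either algorithm the iterates are bounded, $\sigma_{\min}(X^i)$ is bounded away from zero, and $\nabla f(X^i)\to0$. By (5), $S^i\to0$ as well. Moreover, all steps are eventually unit steps without correction.

For such a step, (4) and $NP=0$ give $NX_+=NS=-\frac12N\nabla f(X)(X^{\mathrm T}X)^{-1}$. By (12),

$$\nabla f(X_+)=2(SS^{\mathrm T}-N)X_+=N\nabla f(X)(X^{\mathrm T}X)^{-1}+2SS^{\mathrm T}X_+.$$

The second bound in (5) then yields

$$\|\nabla f(X_+)\|_{\mathrm F}\le\frac{\|N\|_2+\|S^{\mathrm T}X_+\|_2}{\sigma_{\min}^2(X)}\,\|\nabla f(X)\|_{\mathrm F}.$$

Let $\rho_i$ be the fraction at $X=X^i$. Because $f(X^i)\to f^*$, every limit point of the bounded sequence $\{X^i\}$ is a minimizer. Proposition 2.1 and continuity give $\|N^i\|_2\to\lambda_{k+1}$ and $\sigma_{\min}^2(X^i)\to\lambda_k$. Since $S^i\to0$, we conclude that $\rho_i\to\lambda_{k+1}/\lambda_k$. □

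### 4.6. Discussion of the Convergence Results

Our proof of Theorem 4.1 shares three things with [4]: the plan of combining a singular value bound with sufficient decrease, identity (6), and the use of $\mathrm{tr}(S^{\mathrm T}NS)\ge0$. It saves work in two places.

First, Lemma 4.4 is uniform along the whole sequence. It replaces both the rank estimate [4, Lemma 4.4] and the estimate of the decrease produced by a correction in [4, Lemma 4.5]. The lemma is a matrix form of a classical property of Heron's rule: $x_+=\frac12(x+a/x)$ satisfies $x_+^2=a+(x_+-x)^2\ge a$. A similar analogy guides the analysis in [3].

Second, Lemma 4.6 replaces the Kronecker product description of the Jacobian projector in [4, Proposition 4.6] and the estimates (36)–(45) of that paper. It is also sharper. By (3), the decrease in (11) is at least

$$\frac{3\alpha}{32\,\sigma_{\max}^2(X)}\|\nabla f(X)\|_{\mathrm F}^2,$$

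which is at least twelve times the decrease guaranteed by [4, (35)].

The correction step can in fact be omitted. For any $X^0$ of rank $k$, the choice $\delta=\min\{\sigma_{\min}(X^0),\sqrt{\lambda_n/k}\}$ never triggers it, and Theorem 4.1 applies. This also covers starting points with $p>n-k$, for which no matrix $U$ as in (10) exists.

## 5. Concluding Remarks

For positive definite $A$, all three convergence theorems of [4] follow from identity (6). Restricting it to the range of the current iterate controls the rank, and taking its norm gives sufficient decrease. These two facts prove the main theorem. Compressing the identity to the orthogonal complement of the range of the next iterate leads to vanishing gradients for the unit-step method from every full-rank start.

Convergence to the optimal value cannot hold for all such starts in general, because every full-rank stationary point is a fixed point of the iteration. The experiments in [4] suggest that it holds from random starts. We have not addressed that question here.
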